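\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^\intercal}

\begin{document}
\sloppy
\title{Instability of Q-Learning for POMDPs with Overlapping Product Bases and Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when finite-memory Q-learning for partially observed Markov decision processes (POMDPs) is guaranteed to converge, for i.i.d.\ exploration and for bases that are products, over the memory window, of a one-step observation basis and action indicators. Let $\beta$ be the discount factor and $p$ the smallest exploration probability. Suppose that $\beta^2>p$ and that the one-step basis takes two values which are neither parallel nor orthogonal. For every sufficiently long window, we construct a finite POMDP with exactly linear cost and dynamics, and with no finite-memory error, on which the iterates almost surely fail to converge. Consequently, a basis that spans the constants converges for all windows and all ergodic finite POMDPs if and only if it is a discretization or $\beta^2\le p$. For a two-valued basis with equal norms and cosine $\rho\in(0,1)$, and for fixed $\beta^2>p$, the guarantee is lost at a window length of order exactly $1/\rho$.
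\end{abstract}

\section{Introduction}
A standard way to learn in a POMDP is to treat the last few observations and actions as a state, and to run Q-learning with a linear architecture on this window. Kara \cite{kara25} gives three settings for the convergence of this method. The first is a covariance condition in the style of \cite{melo}, under which the basis is arbitrary \cite[Assumption 5, Theorem 3]{kara25}. The second is a basis obtained by discretizing each observation in the window \cite[Theorem 4]{kara25}, which builds on \cite{ky23,kby}. The third is a model whose cost and transition kernel are exactly linear in the basis \cite[Section IV-A]{kara25}. The same three cases appear in \cite{kara26}. The covariance condition is restrictive, so one would like to know whether the hard bins of the second case can be replaced by something smoother, such as interpolating functions, polynomials, or bins that overlap very slightly.

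Divergence with linear architectures has been known since \cite{baird,tvr96}. More recently, \cite{wu,limlee} give examples in which the projected value iteration converges and the incremental algorithm does not. The authors of \cite{mehta} show that the projected Bellman equation can have no solution under a fixed exploration policy, and several solutions under nearly greedy exploration even if the optimal Q-function is representable. In these examples the basis is designed together with the model, so they do not decide whether a given basis is safe. The tests in \cite{chen,ghosh,limlee} apply to a given basis, but involve the model or its invariant measure. A condition on the basis alone is given in \cite{hutter}, where state aggregation is singled out as safe. That condition concerns only the span of the basis. It therefore cannot distinguish a table from another basis of the same space, which is the situation in our examples.

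In this paper, we fix the one-step basis, the discount factor $\beta$, and an i.i.d.\ exploration policy with smallest action probability $p$. Only the window length and the POMDP vary. For the product bases defined below, with constants in the span, the covariance condition amounts to $\beta^2<p$. We show that, apart from the boundary $\beta^2=p$, the first two cases of \cite{kara25} are the only ones in which convergence can be guaranteed for long windows (Theorem \ref{dich}). Thus every such basis other than a discretization, however close it is to one, has the same critical discount factor $\sqrt p$. The counterexamples (Theorem \ref{main}) are exactly linear, so the third case does not hold for the stochastic iterations. The instability is caused by the memory: two bins with overlap $\rho$ are safe on every model for windows up to a constant times $1/\rho$, and unsafe beyond another constant times $1/\rho$.

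\subsection{Partially Observed Models and Product Bases}
Fix an observation space $\mathbb Y$, a finite action space $\mathbb U$ with $|\mathbb U|\ge2$, and $\beta\in(0,1)$. A \emph{finite POMDP} has a finite state space, a kernel $X_{t+1}\sim\mathcal T(\cdot|X_t,U_t)$, a finitely supported channel $Y_t\sim O(\cdot|X_t)$ on $\mathbb Y$, and a cost $c(X_t,U_t)$. The state starts at time $-N$ with an arbitrary law. The window is
\[
h_t=(Y_{[t-N,t]},U_{[t-N,t-1]}),
\]
and we put $n=N+1$. Given a one-step basis $\psi:\mathbb Y\to\mathbb R^d$, the \emph{product basis} is
\begin{equation}\label{basis}
\bPhi(h_t,U_t)=\bigotimes_{k=t-N}^{t}\big(\psi(Y_k)\otimes\mathbf e_{U_k}\big),
\end{equation}
where $\mathbf e_u$ is the unit vector of the action $u$. If $\psi$ lists the indicators of a partition of $\mathbb Y$, this is the basis of \cite[Section IV-A]{kara25}. With $Q_t=\theta_t\tp\bPhi$, the iterations are
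\begin{align}\label{iter}
\theta_{t+1}=\theta_t+\alpha_t\bPhi(h_t,U_t)\big[&c(X_t,U_t)-Q_t(h_t,U_t)\nonumber\\
&+\beta\min_uQ_t(h_{t+1},u)\big].
\end{align}
The following is in force throughout.

\begin{assumption}\label{stand}
Each action is drawn from a fixed law $\gamma$, independently of the past, and $p:=\min_u\gamma(u)>0$. The rates $\alpha_t$ are deterministic, positive and non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Note that $p\le1/2$. A finite Markov chain is \emph{ergodic} if it has a single recurrent class and this class is aperiodic. A finite POMDP is ergodic if $(h_t,X_t,U_t)$ is, which is \cite[Assumption 2]{kara25}. We write $\pi$ for the invariant measure and for its marginals.

We say that $\psi$ \emph{overlaps} at $y^+,y^-\in\mathbb Y$ if $\psi(y^+)$ and $\psi(y^-)$ are linearly independent and not orthogonal. We call $\psi$ a \emph{discretization} if its distinct values are nonzero and pairwise orthogonal. After an orthogonal change of coordinates, which does not affect $Q_t$, such a $\psi$ consists of positive multiples of the indicators of a partition.

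\section{Convergence for Small Discount Factors or Short Windows}
The two results of this section are variants of known ones. Proposition \ref{cov} is the covariance argument of \cite{melo,chen}, including the boundary case. Proposition \ref{diag} is a diagonal dominance argument in the spirit of \cite{limlee}, arranged so that the condition does not involve $\pi$. Both use the Poisson equation method of \cite{bmp}.

\begin{lemma}\label{sa}
Let $Z_t$ be an ergodic finite Markov chain, and let $F(\theta,z)$ be Lipschitz in $\theta$ with stationary mean $\bar F(\theta)$. Suppose that $V$ has a Lipschitz gradient, lies between two positive multiples of $|\theta-\theta^*|^2$, and satisfies $\nabla V\tp\bar F\le-c_0V$ with $c_0>0$. Then $\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,Z_t)$ converges to $\theta^*$ almost surely.
\end{lemma}
\begin{proof}
Let $P$ be the kernel of $Z_t$. Put $f=\nabla V\tp(F-\bar F)$ and $\hat f=\sum_{k\ge0}P^kf$, so that $f+P\hat f=\hat f$. We have $|\hat f|\le C(1+V)$ and
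\[
|\hat f(\theta_{t+1},z)-\hat f(\theta_t,z)|\le C\alpha_t(1+V(\theta_t)).
\]
The process $\tilde V_t=1+V(\theta_t)+\alpha_t\hat f(\theta_t,Z_t)$ equals $(1+O(\alpha_t))(1+V(\theta_t))$. For large $t$, Taylor's formula gives
\begin{align*}
E[\tilde V_{t+1}|Z_{[0,t]}]\le{}&\big(1+C(\alpha_t^2+\alpha_t-\alpha_{t+1})\big)\tilde V_t\\
&-c_0\alpha_tV(\theta_t).
\end{align*}
The sequence $\alpha_t^2+\alpha_t-\alpha_{t+1}$ is summable. By the almost supermartingale theorem \cite{rs}, $\tilde V_t$ converges and $\sum_t\alpha_tV(\theta_t)<\infty$ almost surely. Hence $V(\theta_t)\to0$.
\end{proof}

We apply the lemma with $Z_t=(h_k,X_k,U_k)_{k=t,t+1}$, from the time at which this chain enters its recurrent class. From then on, the part of $\theta_t$ orthogonal to all recurrent $\bPhi(h,u)$ is constant and does not enter the updates. We may therefore restrict $\theta$ to the span of these vectors.

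\begin{prop}\label{cov}
If $\beta^2\le p$, then (\ref{iter}) converges almost surely for every $\psi$, every $N$, and every ergodic finite POMDP.
\end{prop}
\begin{proof}
Let $f=(\theta-\theta')\tp\bPhi$ and $\bar f(h)=\max_u|f(h,u)|$. In the stationary regime, $\beta^2E[\bar f(h_1)^2]\le E[f(h_0,U_0)^2]$. Thus
\begin{align*}
&(\theta-\theta')\tp(\bar F(\theta)-\bar F(\theta'))\\
&\le\beta E\big[|f(h_0,U_0)|\bar f(h_1)\big]-E[f(h_0,U_0)^2]\\
&\le-\tfrac12E\big[(|f(h_0,U_0)|-\beta\bar f(h_1))^2\big].
\end{align*}
At a recurrent pair that maximizes $|f|$, the last difference is at least $(1-\beta)\max|f|$. So the right side is at most $-c_0|\theta-\theta'|^2$ for some $c_0>0$. It follows that $\theta\mapsto\theta+\delta\bar F(\theta)$ is a contraction for small $\delta>0$, and hence $\bar F$ has a zero $\theta^*$. Lemma \ref{sa} applies with $V=|\theta-\theta^*|^2$.
\end{proof}

If $\psi$ has finitely many values, all nonzero, we define
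\[
\varrho(\psi)=\max_{v\in\psi(\mathbb Y)}\ \sum_{v'\in\psi(\mathbb Y)\setminus\{v\}}\frac{|v\tp v'|}{|v'|^2}.
\]

\begin{prop}\label{diag}
If $(1+\varrho(\psi))^{N+1}<2/(1+\beta)$, then (\ref{iter}) converges almost surely for every ergodic finite POMDP.
\end{prop}
\begin{proof}
Let $l$ range over the recurrent values of the string $(\psi(Y_k),U_k)_{t-N\le k\le t}$. Let $\pi_l$ be the probability of $l$ and $\bPhi_l$ its vector (\ref{basis}). The matrix $B_{ll'}=\bPhi_l\tp\bPhi_{l'}/|\bPhi_{l'}|^2$ satisfies
\[
\|B-I\|_\infty\le\delta:=(1+\varrho(\psi))^n-1.
\]
Write $\theta=\sum_l\zeta_l\bPhi_l/|\bPhi_l|^2$, so that the Q-values are $B\zeta$. Each step of (\ref{iter}) changes one coordinate of $\zeta$. The mean drift of $\zeta_l$ is $\kappa_l(\mathcal H\zeta-\zeta)_l$, where $\kappa_l=\pi_l|\bPhi_l|^2$ and
\[
\mathcal H\zeta=T(B\zeta)-(B-I)\zeta.
\]
Here $(TQ)_l$ is the stationary mean of $c(X_0,U_0)+\beta\min_uQ(h_1,u)$ given the string $l$ at time $0$. In the uniform norm, $\mathcal H$ has Lipschitz constant at most $\beta(1+\delta)+\delta<1$. It therefore has a fixed point $\zeta^*$, and it is also a contraction in the $\ell_b$ norm for a large even $b$. By H\"older's inequality, Lemma \ref{sa} applies with $V=(\sum_l(\zeta_l-\zeta^*_l)^b/\kappa_l)^{2/b}$.
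\end{proof}

\section{Non-Convergence for Overlapping Bases}
In this section we prove our main result.

\begin{theorem}\label{main}
Suppose that $\psi$ overlaps at $y^+,y^-$ and that $\beta^2>p$. There is $N_0$ such that for every $N\ge N_0$ there is an ergodic finite POMDP, with observations in $\{y^+,y^-\}$ and $\|c\|_\infty\le2$, that has the following properties.
\begin{enumerate}
\item The posterior of $X_t$ given $h_t$ does not depend on the prior of $X_{t-N}$, and $h_t$ is a controlled Markov chain. All pairs $(h,u)$ over $\{y^+,y^-\}$ have positive invariant probability. On these pairs, the mean cost, the transition kernel, and the optimal Q-function $Q^*$ are linear in $\bPhi(h,u)$.
\item For every $\theta_0$ and all rates as in Assumption \ref{stand}, almost surely $\theta_t$ does not converge, and
\[
\limsup_{t\to\infty}\max_{h,u}|Q_t(h,u)-Q^*(h,u)|\ge\tfrac12 .
\]
\end{enumerate}
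If $\psi(y^+)$ and $\psi(y^-)$ have equal norms and cosine $\rho>0$, then one can take $N_0\le C(\beta,p)/\rho$.
\end{theorem}

Property 1 implies that the filter stability terms $L_t$ of \cite{kara25} vanish.

The idea is the following. The optimal controller plays a periodic script that consists mostly of the least explored action. Along the script, the model re-emits most of the observations that leave the window, so the window can store a label. We store the label in long parities, and a product basis resolves affine functions of such a label much faster than all other functions of it. On an intermediate time scale, the algorithm therefore behaves like a linear regression, although its basis spans the whole table. As in \cite{tvr96}, a regression can amplify its target by extrapolation. During $m$ scripted steps the probability of a label can fall by about $p^m$, which permits an amplification of order $p^{-m/2}$. This exceeds the discounting $\beta^m$ for large $m$ when $\beta^2>p$.

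From now on we identify $y^\pm$ with $\pm1$. We fix an action $u^0$ with $\gamma(u^0)=p$ and another action $u^1$.

\subsection{Ergodic models with prescribed invariant measures}
Let $1\le\Lambda\le n-1$. A \emph{script} is a cyclic word of actions $(a_i)_{i\in\mathbb Z_n}$ whose $n$ subwords of length $\Lambda$ are distinct, and different from $(u^1,\dots,u^1)$.

For $i\in\mathbb Z_n$ and $\by\in\{\pm1\}^{\mathbb Z_n}$, let $[i,\by]$ be the pair $(h,u)$ with observations $y_i,\dots,y_{i+n-1}$ and actions $a_i,\dots,a_{i+n-1}$, listed from oldest to newest. We call these pairs \emph{scripted}. Suppose that $[i,\by]$ is followed by an observation $y'$ and the action $a_i$. The new pair is then $[i+1,\by']$, where $\by'$ is $\by$ with coordinate $i$ replaced by $y'$.

\begin{assumption}\label{design}
The probability measures $D_i$ and the stochastic kernels $P_i$ on $\{\pm1\}^{\mathbb Z_n}$, $i\in\mathbb Z_n$, satisfy:
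\begin{itemize}
\item[(a)] $P_i$ changes no coordinate other than $i$;
\item[(b)] $D_{i+1}\ge\gamma(a_i)D_iP_i$;
\item[(c)] $(y_i,\dots,y_{i+\Lambda})$ is uniform under $D_i$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{real}
Under Assumption \ref{design}, there is a kernel $q$ with the following properties. The law $q(\cdot|[i,\by])$ is that of coordinate $i$ under $P_i(\by,\cdot)$. If $Y_{t+1}\sim q(\cdot|h_t,U_t)$, then $(h_t,U_t)$ is ergodic, and
\[
\pi([i,\by])=\Gamma D_i(\by),\qquad\Gamma:=\prod_{k\in\mathbb Z_n}\gamma(a_k).
\]
\end{lemma}
\begin{proof}
Write $a_{i,k}=(a_i,\dots,a_{i+k-1})$. Draw $\by\sim D_i$ and $\by'\sim P_i(\by,\cdot)$. For $k\le n$, let $\mu_{i,k}$ be the law of the first $k+1$ entries of $(y_i,\dots,y_{i+n-1},y_i')$. A superscript $-$ denotes the marginal without the first entry. For $k<n$ put
\[
\nu_{i,k}=\mu_{i,k}-\gamma(a_{i-1})\,\mu^-_{i-1,k+1}.
\]
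By (b), $\nu_{i,n-1}\ge0$. The other $\nu_{i,k}$ are marginals of it, so they are nonnegative too.

We generate a process from time $0$. At time $t$, put $\bar k=\min(t,n)$, and let $k\le\bar k$ be maximal such that $U_{[t-k,t-1]}$ is a subword of the script. If $k<\Lambda$, then $Y_t$ is a fair sign. Otherwise $U_{[t-k,t-1]}=a_{i,k}$ for a unique $i$. In this case we take the measure $\nu_{i,k}$ if $k<\bar k$, and $\mu_{i,k}$ if $k=\bar k$. We draw $Y_t$ from the conditional law of its last entry, given that the other entries equal $Y_{[t-k,t-1]}$. If that event is null, we use a fair sign.

For $t\ge n$ this rule is a fixed kernel $q$, and it has the required form at the scripted pairs. From any state, $n+\Lambda$ plays of $u^1$ fill the window with fair signs. Hence the chain is ergodic.

We prove two claims by induction on $t$.
\begin{itemize}
\item[(i)] For $k=\min(t,\Lambda)$, the word $Y_{[t-k,t]}$ is uniform given $U_{[t-k,t-1]}$.
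\item[(ii)] For $\Lambda-1\le k\le\bar k$ and all $i$, the word $Y_{[t-k,t]}$ has law $\mu_{i,k}$ given $U_{[t-k,t-1]}=a_{i,k}$.
\end{itemize}
By (c), claim (i) implies the case $k=\Lambda-1$ of (ii). Both claims thus hold for $t<\Lambda$.

Let $t\ge\Lambda$. Fix $j\in\mathbb Z_n$ and consider the decreasing events
\[
\mathcal E_k=\{U_{[t-k,t-1]}=a_{j-k,k}\},\qquad\Lambda\le k\le\bar k.
\]
The action $U_{t-1}$ is independent of the past. So, by (ii) at time $t-1$, the word $Y_{[t-k,t-1]}$ has law $\mu_{j-k,k-1}$ given $\mathcal E_k$. For $k<\bar k$, subtraction gives
\[
\Pr(\mathcal E_k\setminus\mathcal E_{k+1},\,Y_{[t-k,t-1]}\in\cdot)=\Pr(\mathcal E_k)\,\nu_{j-k,k-1}.
\]
The rule for $Y_t$ now yields
\begin{align*}
\Pr(\mathcal E_k\setminus\mathcal E_{k+1},\,Y_{[t-k,t]}\in\cdot)&=\Pr(\mathcal E_k)\,\nu_{j-k,k},\\
\Pr(\mathcal E_{\bar k},\,Y_{[t-\bar k,t]}\in\cdot)&=\Pr(\mathcal E_{\bar k})\,\mu_{j-\bar k,\bar k}.
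\end{align*}
By the definition of $\nu$, downward induction on $k$ gives (ii) for $k\ge\Lambda$. If $U_{[t-\Lambda,t-1]}$ is a subword of the script, then (i) follows from (ii) and (c). Otherwise $Y_t$ is a fair sign, and (i) follows from (i) at time $t-1$. This completes the induction.

Taking $k=n-1$ in (ii), we get $\Pr((h_t,U_t)=[i,\by])=\Gamma D_i(\by)$ for all $t\ge n$. We conclude by letting $t\to\infty$.
\end{proof}

\subsection{Choice of the script and the measures}
Let $K(y,y')=\psi(y)\tp\psi(y')$ for $y,y'=\pm1$, and let $\rho$ be the cosine between the two vectors, so that $0<|\rho|<1$. The matrix $K$ is positive definite and not diagonal. It therefore has an eigenvector $f_0$ with positive entries and an eigenvector $f_1$ with nonzero entries of opposite signs. Put
\[
C_K=\frac{\max f_0\,\max|f_1|}{\min f_0\,\min|f_1|}\ge1.
\]
We speak of the \emph{symmetric case} if the norms are equal and $\rho>0$. In that case $C_K=1$.

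Since $\beta^2>p$, we can fix an integer $m\ge3$ such that
\[
\epsilon:=p^{m-2}\le\tfrac1{16},\qquad\beta^{m+1}\epsilon^{-1/2}\ge12C_K.
\]
Fix an odd integer $g\in[\epsilon^{-1/2}/2,\epsilon^{-1/2}]$. Then $g\ge3$, and
\begin{equation}\label{gain}
\tau:=\frac{1-\epsilon}{1-\epsilon+\epsilon g^2}\ge\frac13,\qquad\beta^{m+1}\tau g\ge2C_K.
\end{equation}
Let $w$ be a positive even integer, to be chosen in Proposition \ref{eig}, and let
\begin{equation}\label{n0}
n\ge\max\{2\cdot10^4,\ 30m^2,\ 100gw\},\quad\Lambda=\lfloor n/5\rfloor.
\end{equation}

\emph{Write positions.} Choose $2\lfloor n/(2m)\rfloor$ positions in $\mathbb Z_n$ such that every cyclic gap is $m$ or $m+1$. We call them write positions, and give them the types $0$ and $1$ alternately. The write position preceding $\ell$ is denoted by $\ell^-$.

\emph{The script.} Let $a_i=u^0$, except at twenty marks where $a_i=u^1$. Place the marks with gaps $n/20+(j-10.5)n/2000$, $1\le j\le20$. Then round their positions, and move each by at most one to avoid the write positions. The gaps remain distinct and lie in $[n/25,n/15]$. Any $\Lambda$ consecutive letters contain two successive marks, and their distance locates the subword. So this word is a script. At most one mark lies between two consecutive write positions.

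\emph{Labels.} Let $J_j$, $1\le j\le4$, be the arc of length $\lfloor n/25\rfloor$ that starts at $\lfloor jn/4\rfloor$. We choose $2g$ classes of $w$ disjoint \emph{sites} each. A site is an ordered pair of non-write positions. In each class, half of the sites lie in $J_1\times J_2$ and half in $J_3\times J_4$. By (\ref{n0}), there is room to make all the sites disjoint.

A word $\by$ is \emph{valid} if it reads $(\sigma,-\sigma)$ at each site, for some sign $\sigma$ that we call the value of the site. In the symmetric case we keep only the first position of each site, so that every word is valid. Positions outside the sites, including all write positions, are \emph{free}. The \emph{label} of a valid word is $s\in\{\pm1\}^{2g}$, where $s_j$ is the product of the values in class $j$. Define
\begin{gather*}
M_0(s)=\sum_{j\le g}s_j,\qquad M_1(s)=\sum_{j>g}s_j,\\
\Xi_e=\{s:\ |M_e(s)|=1,\ |M_{1-e}(s)|=g\},\quad e=0,1.
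\end{gather*}
These two sets are disjoint and nonempty. Let $\upsilon_e$ be the uniform law on $\Xi_e$, let $\Xi=\Xi_0\cup\Xi_1$, and let $\Omega$ be the set of valid words with label in $\Xi$.

\emph{The measures.} Let $\ell$ be a write position of type $e$. For $\ell^-<i\le\ell$, put
\[
\hat D_i=(1-\epsilon_i)\upsilon_e+\epsilon_i\upsilon_{1-e},
\]
where $\epsilon_{\ell^-+1}=1-\epsilon$, and $\epsilon_{i+1}=\max\{\gamma(a_i)\epsilon_i,\epsilon\}$ for $\ell^-<i<\ell$. At least $m-2$ of these factors $\gamma(a_i)$ equal $p$, so $\epsilon_\ell=\epsilon$. Since the types alternate, $\hat D_{\ell+1}=\hat D_\ell$. Let $D_i$ be the law on $\Omega$ under which the label has law $\hat D_i$ and the word is uniform given its label.

\begin{lemma}\label{check}
Let $P_i=I$ at the non-write positions. At each write position $\ell$, let $P_\ell$ be any kernel that changes only coordinate $\ell$. Then Assumption \ref{design} holds.
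\end{lemma}
\begin{proof}
Part (a) is immediate. At a non-write position, $\gamma(a_i)\epsilon_i\le\epsilon_{i+1}\le\epsilon_i$, which gives (b). At a write position, $D_\ell$ is invariant under flipping $y_\ell$, so $D_\ell P_\ell\le2D_\ell=2D_{\ell+1}$. Since $\gamma(a_\ell)=p\le1/2$, part (b) holds there as well.

An arc of $\Lambda+1$ positions meets at most one $J_j$. It thus contains at most one position of each site, and it misses some site of every class. Given the label, its letters are therefore independent fair signs. This gives (c).
\end{proof}

\subsection{Projections and an unstable eigenvector}
Let $G(\by,\by')=\prod_kK(y_k,y_k')$, regarded as a matrix on $\Omega$. Different rotations of the script are different action words, so
\begin{equation}\label{gram}
\bPhi([i,\by])\tp\bPhi([j,\by'])=\one_{\{i=j\}}G(\by,\by').
\end{equation}
We also regard $D_i$ as a diagonal matrix. Then $GD_i$ is self-adjoint and positive semidefinite on $L_2(D_i)$. For $\lambda>0$ we can thus define the ridge regression operators
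\[
S_i=(\lambda I+GD_i)^{-1}GD_i.
\]
Let $\Pi_i$ be the orthogonal projection in $L_2(\Xi,\hat D_i)$ onto the affine functions of $s$. For a write position $\ell$, put
\[
\omega_\ell(\by)=f_1(y_\ell)\prod_{k\text{ free},\,k\ne\ell}f_0(y_k).
\]
Finally, let $r=(1-\rho)/(1+\rho)$ in the symmetric case, and $r=(1-\rho^2)/(1+\rho^2)$ otherwise. In both cases $0<r<1$. The next lemma rests on the familiar fact that a product kernel damps a parity geometrically in its length, see \cite[Chapter 2]{odonnell}.

\begin{lemma}\label{ridge}
There are $\lambda>0$ and linear operators $\hat S_i$ on the functions on $\Xi$ such that, for all $i$, $\ell$ and $f:\Xi\to\mathbb R$,
\[
S_i(\omega_\ell f)=\omega_\ell\,\hat S_if,\qquad\|\hat S_i-\Pi_i\|_\infty\le C_1r^{w/2}.
\]
The constant $C_1$ depends only on $g$ and $\epsilon$.
\end{lemma}
\begin{proof}
Under $D_i$, the free letters are fair signs independent of everything else. In $GD_i(\omega_\ell f)$, the sum over each free letter therefore reproduces its factor $f_0$ or $f_1$, times half of the corresponding eigenvalue of $K$. A site with values $\sigma,\sigma'$ contributes a fixed positive multiple of $1+r\sigma\sigma'$ to $G$. For the $w$ sites of class $j$, the average of $\prod_{k=1}^w(1+r\sigma_k\sigma'_k)$ over all $\sigma'$ with product $s_j'$ is $1+\eta s_js_j'$, where $\eta=r^w$. Hence
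\[
GD_i(\omega_\ell f)=\kappa\,\omega_\ell B_if,\quad
B_if=\sum_{J}\eta^{|J|}\langle\chi_J,f\rangle_{\hat D_i}\chi_J .
\]
Here $J$ ranges over the subsets of $\{1,\dots,2g\}$, $\chi_J(s)=\prod_{j\in J}s_j$, and $\kappa>0$ does not depend on $i$ or $\ell$. We choose $\lambda=\kappa\eta^{3/2}$. The first claim then holds with
\[
I-\hat S_i=\eta^{3/2}(\eta^{3/2}I+B_i)^{-1}.
\]

Since $\epsilon\le\epsilon_i\le1-\epsilon$, the norm of $L_2(\hat D_i)$ is equivalent to the uniform norm, with constants that depend only on $g$ and $\epsilon$. We work in $L_2(\hat D_i)$. Split $B_i=B'+B''$ into the terms with $|J|\le1$ and the rest. Both parts are positive semidefinite, and $\|B''\|\le4^g\eta^2$. By the resolvent identity,
\[
\|I-\hat S_i-\eta^{3/2}(\eta^{3/2}I+B')^{-1}\|\le4^g\eta^{1/2}.
\]
The range of $B'$ is the space of affine functions. On this space $B'\succeq c_1\eta I$, for some $c_1=c_1(g,\epsilon)>0$. So $\eta^{3/2}(\eta^{3/2}I+B')^{-1}$ is within $\eta^{1/2}/c_1$ of $I-\Pi_i$, and the bound follows.
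\end{proof}

\begin{prop}\label{eig}
There is $c_2=c_2(\beta,p,C_K)>0$ with the following property. If $r^{w/2}\le c_2$, then the kernels in Lemma \ref{check} can be chosen so that
\begin{equation}\label{eigeq}
\lambda v_i=GD_i(\beta P_iv_{i+1}-v_i),\qquad i\in\mathbb Z_n,
\end{equation}
for some functions $v_i:\Omega\to\mathbb R$ that are not all zero.
\end{prop}
\begin{proof}
Equation (\ref{eigeq}) is equivalent to $v_i=S_i(\beta P_iv_{i+1})$. We define the $v_i$ first and the kernels afterwards. For a write position $\ell$ of type $e$, put
\begin{gather*}
\bar v_\ell=\omega_{\ell^-}M_e\one_{\Xi_e},\qquad v_\ell=S_\ell\bar v_\ell,\\
v_i=\beta S_iv_{i+1}\quad\text{for }\ell^-<i<\ell.
\end{gather*}
Then (\ref{eigeq}) holds at the non-write positions. It remains to arrange that $\beta P_kv_{k+1}=\bar v_k$ at every write position $k$.

Let $k=\ell^-$, which has type $1-e$. By Lemma \ref{ridge}, $\beta v_{k+1}=\omega_kW$, where
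\[
W=\beta^{\ell-k}\hat S_{k+1}\cdots\hat S_\ell(M_e\one_{\Xi_e}).
\]
We claim that $\Pi_\ell(M_e\one_{\Xi_e})=\tau M_e$. Negating the $g$ coordinates that occur in $M_e$ preserves $\hat D_\ell$ and changes the sign of the residual $M_e(\one_{\Xi_e}-\tau)$. So the residual is orthogonal to the constants and to the other $g$ coordinates. Its inner products with the coordinates in $M_e$ are equal, by permutation symmetry, and they add up to
\[
(1-\epsilon)-\tau(1-\epsilon+\epsilon g^2)=0.
\]
This proves the claim.

Every $\Pi_i$ fixes $M_e$, and $\ell-k\le m+1$. By Lemma \ref{ridge}, for small enough $c_2$ we thus have $\|W-\beta^{\ell-k}\tau M_e\|_\infty\le1$. Since $|M_e|=g$ on $\Xi_{1-e}$, inequality (\ref{gain}) gives
\begin{equation}\label{big}
|W|\ge2C_K-1\ge C_K\quad\text{on }\Xi_{1-e}.
\end{equation}
In particular, $v_{k+1}\ne0$.

Overwriting $y_k$ by a random sign $y'$ does not change the label. So $\beta P_kv_{k+1}(\by)=\bar v_k(\by)$ holds if $E[f_1(y')]=0$ for $s\in\Xi_e$, and
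\[
E[f_1(y')]=\frac{f_1(y_{k^-})f_0(y_k)}{f_0(y_{k^-})}\cdot\frac{M_{1-e}(s)}{W(s)}
\]
for $s\in\Xi_{1-e}$. In the second case $|M_{1-e}(s)|=1$, so by (\ref{big}) the right side is at most $\min|f_1|$ in absolute value. The two values of $f_1$ have opposite signs. In both cases there is therefore a law for $y'$ with the required mean, and this law defines $P_k(\by,\cdot)$.
\end{proof}

We let $w$ be the smallest positive even integer with $r^{w/2}\le c_2$. It does not depend on $n$, so (\ref{n0}) defines $N_0$. In the symmetric case, $C_K=1$ and $r\le e^{-2\rho}$, which gives $N_0\le C(\beta,p)/\rho$.

\subsection{Non-convergence of the iterations}
Call a window $h$ scripted if its $N$ actions form a subword of the script, and let $u^*(h)$ be the next letter of the script. The scripted pairs are exactly the pairs $(h,u^*(h))$. Let $\mathbb S$ be the span of their vectors $\bPhi$. The vectors of all other pairs are orthogonal to $\mathbb S$.

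If $(h_t,U_t)$ is scripted, then so is $h_{t+1}$, and we put
\begin{gather*}
\phi_t=\bPhi(h_t,U_t),\\
A_t=\phi_t\big(\beta\bPhi(h_{t+1},u^*(h_{t+1}))-\phi_t\big)\tp.
\end{gather*}
Otherwise we put $\phi_t=0$ and $A_t=0$. Let $\bA$ be the stationary mean of $A_t$, as an operator on $\mathbb S$.

Take the kernel $q$ that Lemma \ref{real} provides for the above $D_i$ and $P_i$, and set
\[
\vartheta=\frac1\lambda\sum_{i}\sum_{\by\in\Omega}D_i(\by)(\beta P_iv_{i+1}-v_i)(\by)\,\bPhi([i,\by]).
\]
By (\ref{gram}) and (\ref{eigeq}), $\vartheta\tp\bPhi([i,\by])=v_i(\by)$ on $\Omega$. In particular $\vartheta\ne0$. The kernels $P_i$ preserve $\Omega$, so Lemma \ref{real} gives $\bA\vartheta=\Gamma\lambda\vartheta$.

We now replace $q$ by $(1-\delta)q+\delta/2$. The invariant measure is unique at $\delta=0$, and is hence continuous there. We fix $\delta>0$ so small that $\bA$ still has an eigenvalue with positive real part. The chain $(h_t,U_t)$ is then irreducible and aperiodic on all pairs.

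That noise keeps a stochastic approximation away from an unstable equilibrium is classical \cite{pemantle}. We give a direct proof of the version that we need.

\begin{lemma}\label{escape}
Let $\xi_t$ be i.i.d.\ fair signs, independent of the chain $(h_t,U_t)$. Fix $t_0$, and let $\vartheta_{t_0}\in\mathbb S$ be a function of the chain and of $(\xi_t)_{t<t_0}$. Then the solution of
\begin{equation}\label{lin}
\vartheta_{t+1}=(I+\alpha_tA_t)\vartheta_t+\alpha_t\xi_t\phi_t,\qquad t\ge t_0,
\end{equation}
is almost surely unbounded.
\end{lemma}
\begin{proof}
Let $\mathbb B_t\subset\mathbb S$ be the subspace of initial values at time $t$ for which the recursion $z_{k+1}=(I+\alpha_kA_k)z_k$ stays bounded. It depends only on the path of the chain.

We first show that, almost surely, $\mathbb B_t\ne\mathbb S$ for all large $t$. By the Poisson equation, $A_k-\bA$ is a bounded martingale difference plus the increment of a bounded sequence. Since the rates are monotone and square summable, $R_t=\sum_{k\ge t}\alpha_k(A_k-\bA)$ is well defined and tends to zero almost surely. For $\tilde z_t=(I+R_t)z_t$ we get
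\begin{align*}
\tilde z_{t+1}&=\tilde z_t+\alpha_t(\bA+R_{t+1}A_t)z_t\\
&=(I+\alpha_t\bA+o(\alpha_t))\tilde z_t.
\end{align*}
Choose $\lambda'>0$ such that $\bA'=\bA-\lambda'I$ has an eigenvalue with positive real part and none on the imaginary axis. Solve a Lyapunov equation on each of the stable and unstable subspaces of $\bA'$. This gives a symmetric $\bM$ that is positive on the unstable subspace and satisfies $(\bA')\tp\bM+\bM\bA'\succ0$. For all large $t$, and for every solution,
\[
\tilde z_{t+1}\tp\bM\tilde z_{t+1}\ge(1+2\lambda'\alpha_t)\,\tilde z_t\tp\bM\tilde z_t.
\]
A solution that starts at such a time with $\tilde z_t\tp\bM\tilde z_t>0$ is unbounded, as required.

Next, $\phi_t\notin\mathbb B_{t+1}$ for infinitely many $t$, almost surely. Indeed, by irreducibility there is $L$ such that infinitely many intervals $[t,t+L)$ contain a visit to every scripted pair. Suppose that $\phi_k\in\mathbb B_{k+1}$ throughout such an interval. Then $\mathbb B_{t+L}$ contains a vector $\phi_k+O(\alpha_t)$ for each of these $k$. For large $t$ these vectors span $\mathbb S$, which contradicts the first step.

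Finally, condition on the chain and on $(\xi_t)_{t<t_0}$. Let $\mathcal E$ be the set of sequences $(\xi_t)_{t\ge t_0}$ for which (\ref{lin}) is bounded. If $\phi_t\notin\mathbb B_{t+1}$, then flipping $\xi_t$ maps $\mathcal E$ into its complement. For any $\delta'>0$, the set $\mathcal E$ differs by probability at most $\delta'$ from an event that depends on finitely many signs. That event is invariant under flipping any later sign. Hence $\Pr(\mathcal E)\le2\delta'$, and so $\Pr(\mathcal E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The hidden state is $X_t=(h_t,\xi_t)$. The window component evolves by the perturbed kernel $q$, the $\xi_t$ are fresh fair signs, and the channel outputs the newest observation in the window. After $N$ steps the hidden window agrees with the observed one, whatever the prior. The cost is
\begin{gather*}
c((h,\xi),u)=\bar c(h,u)+\xi,\\
\bar c(h,u)=\one_{\{h\text{ scripted},\ u\ne u^*(h)\}}.
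\end{gather*}
Since $\min_u\bar c(h,u)=0$ for every $h$, we have $Q^*=\bar c$. The vectors $\bPhi(h,u)$ are tensor products of linearly independent families, and so are linearly independent. Thus every function of $(h,u)$ is linear in $\bPhi(h,u)$. This proves property 1.

Fix $t_0\ge1$, and consider the event that $\max|Q_t-Q^*|<1/2$ for all $t\ge t_0$. On this event $u^*(h)$ minimizes $Q_t(h,\cdot)$ at every scripted window. So the orthogonal projection $\vartheta_t$ of $\theta_t$ onto $\mathbb S$ satisfies (\ref{lin}). It is also bounded, because the $Q_t$ are. By Lemma \ref{escape}, the event has probability zero. A union over $t_0$ proves the bound on the $\limsup$.

The Poisson equation also shows that, almost surely, the $\alpha_t$-weighted frequencies of the states of $Z_t$ converge to their invariant probabilities. Suppose that $\theta_t\to\theta_\infty$ on such a path. Summing (\ref{iter}) and dividing by $\sum_{k<t}\alpha_k$ gives, for $Q=\theta_\infty\tp\bPhi$,
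\[
\sum_{h,u}\pi(h,u)\,(TQ-Q)(h,u)\,\bPhi(h,u)=0,
\]
where $T$ is the Bellman operator of the window model. Linear independence and $\pi>0$ imply $Q=TQ$, that is, $Q=Q^*$. We have just shown that $Q_t\to Q^*$ has probability zero. The bound on $N_0$ was obtained after Proposition \ref{eig}.
\end{proof}

\begin{remark}
In this model the projection onto the span of the basis is the identity. The projected Bellman operator is therefore a $\beta$-contraction in the uniform norm, as observed in \cite[Section IV-A]{kara25}. However, the mean drift of (\ref{iter}) is the fixed point residual, written in parameter coordinates, multiplied by $\Sigma_\gamma=E[\bPhi\bPhi\tp]$. This factor is harmless for a discretization, where it is diagonal in the bins. Theorem \ref{main} shows that it is not harmless in general, so exact linearity cannot replace the covariance condition.
\end{remark}

\section{The Exact Range of Convergence}
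We now combine the two preceding sections. For given $\beta$ and $\gamma$, call $\psi$ \emph{safe at $N$} if (\ref{iter}), with the product basis (\ref{basis}), converges almost surely for every ergodic finite POMDP, every $\theta_0$, and all rates as in Assumption \ref{stand}.

\begin{theorem}\label{dich}
Under Assumption \ref{stand}, the following hold.
\begin{itemize}
\item Suppose that the constant function lies in the span of the components of $\psi$. If $\beta^2\le p$ or $\psi$ is a discretization, then $\psi$ is safe at every $N$. Otherwise it is safe at only finitely many $N$.
\item Suppose that $\psi$ takes exactly two values, with equal norms and cosine $\rho\in(0,1)$, and that $\beta^2>p$. Then $\psi$ is safe whenever
\[
N+1\le\frac1\rho\log\frac2{1+\beta},
\]
and it is not safe whenever $N\ge C(\beta,p)/\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\beta^2\le p$, then Proposition \ref{cov} applies. A discretization has at most $d$ values and $\varrho(\psi)=0$, so Proposition \ref{diag} applies to it. If a linear combination of the components of $\psi$ is identically one, then no value of $\psi$ is zero, and proportional values are equal. So a $\psi$ that is not a discretization overlaps somewhere, and Theorem \ref{main} applies when $\beta^2>p$.

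In the second part $\varrho(\psi)=\rho$ and $(1+\rho)^{N+1}<e^{(N+1)\rho}$. The two claims follow from Proposition \ref{diag} and Theorem \ref{main}.
\end{proof}

For example, replace the indicator vectors of a binary observation by $(1-\delta,\delta)$ and $(\delta,1-\delta)$, with $\delta>0$ small. The function class is still the full table. For fixed $\beta^2>p$, the convergence guarantee nevertheless ends at a window length of order $1/\delta$.

To compare with \cite[Assumption 5]{kara25}, recall that it requires $\beta^2\Sigma_\theta\prec\Sigma_\gamma$ for all $\theta$. Here $\Sigma_\theta$ is the second moment matrix of $\bPhi$ when the current action is greedy for $\theta$. Under Assumption \ref{stand} we have $p\Sigma_\theta\preceq\Sigma_\gamma$. If $\psi$ spans the constants, then $-\one_{\{u=u^0\}}=\theta\tp\bPhi(h,u)$ for some $\theta$, and this $\theta$ gives $\theta\tp\Sigma_\theta\theta=1$ and $\theta\tp\Sigma_\gamma\theta=p$. So, for invertible $\Sigma_\gamma$, that assumption is equivalent to $\beta^2<p$. By Theorem \ref{dich}, for each such basis other than a discretization, the range of discount factors that is safe at all $N$ exceeds this range by the single point $\beta^2=p$.

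\begin{remark}
The POMDP in Theorem \ref{main} depends on $N$, and its number of states is exponential in $N$. The proof uses the indicators of the past actions in (\ref{basis}), so it does not cover bases that omit them. The two bounds on the critical window match in $\rho$, but not in their dependence on $\beta$ and $p$. Finally, for Q-learning we prove non-convergence, and we do not claim that the iterates are unbounded. Lemma \ref{escape} does give almost sure unboundedness if the minimum in (\ref{iter}) is replaced by evaluation at an optimal policy.
\end{remark}

\begin{thebibliography}{99}
\bibitem{kara25} A. D. Kara, ``Learning POMDPs with linear function approximation and finite memory,'' arXiv preprint, May 2025.
\bibitem{melo} F. S. Melo, S. P. Meyn, and M. I. Ribeiro, ``An analysis of reinforcement learning with function approximation,'' in \emph{Proc. ICML}, 2008.
\bibitem{ky23} A. D. Kara and S. Y\"uksel, ``Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability,'' \emph{Math. Oper. Res.}, 2023.
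\bibitem{kby} A. D. Kara, E. Bayraktar, and S. Y\"uksel, ``Near optimal approximations and finite memory policies for POMDPs with continuous spaces,'' arXiv:2410.02895, 2024.
\bibitem{kara26} A. D. Kara, ``Reinforcement learning with function approximation for non-Markov processes,'' arXiv:2601.00151, 2026.
\bibitem{baird} L. Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' in \emph{Proc. ICML}, 1995.
\bibitem{tvr96} J. N. Tsitsiklis and B. Van Roy, ``Feature-based methods for large scale dynamic programming,'' \emph{Machine Learning}, vol. 22, 1996.
\bibitem{wu} Z. Wu, A. Greenwald, and R. Parr, ``A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning,'' arXiv:2501.01774, 2025.
\bibitem{limlee} H.-D. Lim and D. Lee, ``Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration,'' arXiv:2504.10865, 2025.
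\bibitem{mehta} P. Mehta and S. Meyn, ``Optimistic training and convergence of Q-learning,'' arXiv:2602.06146, 2026.
\bibitem{chen} Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri, ``Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning,'' \emph{Automatica}, vol. 146, 2022.
\bibitem{ghosh} D. Ghosh and M. G. Bellemare, ``Representations for stable off-policy reinforcement learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{hutter} M. Hutter, S. Yang-Zhao, and S. J. Majeed, ``Conditions on features for temporal difference-like methods to converge,'' arXiv:1905.11702, 2019.
\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{rs} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
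\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, 1990.
\end{thebibliography}

\end{document}
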